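# Path Following with Forgetting and Repair Finds the Global Optimum of a Linear Semi-Supervised SVM on High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental path following was introduced for the semi-supervised support vector machine (S³VM) as a faster way to reach a local minimum. We show that it can also reach a far better one than batch training does. We study the linear S³VM without intercept on $n$ samples from the mixture of $N(\pm\mu,I_d)$, of which $l=o(n)$ are labeled. With $m=d/\|\mu\|^4$, our regime is $\log n\ll\|\mu\|^2\ll d/n$ and $1\ll m\le n$.

For fixed penalty parameters, every labeling of the unlabeled samples then gives a strict local minimum. The batch concave-convex procedure, started from the supervised SVM, changes no pseudo-label, and half of its labels are wrong if $l\ll m$. Inserting the samples one at a time produces a sharp transition instead. If $l\le m^{1-c}$ for a fixed $c>0$, the pseudo-labels are at chance until about $\frac{\pi}{8}m\log^2\frac{m}{l+\sqrt m}$ insertions, and afterwards all of them are correct up to one common sign.

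We then add periodic deletion of old samples and a short repair stage. From a single label, the resulting algorithm returns with high probability the unique global optimum, with every label correct and with a certificate, whenever $n\ge(2+\varepsilon)m\log n$. No method can recover all labels with a constant smaller than 2.

**CCS CONCEPTS:** Theory of computation → Semi-supervised learning; Nonconvex optimization.

**KEYWORDS:** semi-supervised support vector machine, incremental learning, path following, global optimality, exact recovery

## 1 INTRODUCTION

In text and biomedical applications, labels are scarce and the features often outnumber the samples. S³VM uses the unlabeled samples by asking for a separator that keeps all of them outside its margin [15]. Given labeled samples $(x_i,y_i)$, $i\le l$, and $u=n-l$ unlabeled samples in $\mathbb R^d$, we consider

$$\min_w\ F(w)=\frac12\|w\|^2+C\sum_{i\le l}\big(1-y_i\langle w,x_i\rangle\big)_++C^*\sum_{i>l}\big(1-|\langle w,x_i\rangle|\big)_+ .\tag{1}$$

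The intercept is fixed at zero. This is the form that the usual balancing constraint takes for centered data with equally likely classes [7].

Solvers for this non-convex problem are either exact or local. Exact methods use branch and bound [5, 20] and have no polynomial running-time guarantee. Local methods include label switching [15], the concave-convex procedure (CCCP) [8], gradient methods [7, 10] and continuation in $C^*$ [18]. They are much faster, but they promise at most a local minimum. Experiments indicate that the global optimum can be far more accurate than the solutions they return [5, 6].

Gu, Yuan, Chen and Huang [11] extended the incremental SVM of Cauwenberghs and Poggio [4] to S³VM. Their algorithm, IL-S³VM, inserts a sample by following a piecewise linear path to a new local minimum. They report large savings in time, with accuracy close to that of batch CCCP.

For a convex SVM, incremental and batch training have the same answer. For S³VM the answer depends on the route, and this raises a question that [11] leaves open: *which local minimum does incremental learning select?* We answer it for high-dimensional Gaussian mixtures. In this setting a local-minimum guarantee says nothing about accuracy, because all $2^u$ labelings satisfy it.

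**Contributions.** The following results hold with high probability in the Gaussian model of Assumption 1, for any fixed $C,C^*>0$. Here $m=d/\|\mu\|^4$ is the order of the number of labels that the supervised SVM needs to beat chance.

1. **Incremental and batch training separate.** For $l=o(m)$, batch CCCP keeps its initial pseudo-labels, half of which are wrong (Theorem 1). For $l\le m^{1-c}$, insert-only path following learns the two clusters at an explicit sharp threshold of order $m\log^2m$. It names them correctly if $l\gg\sqrt m$ (Theorem 2).
2. **Path following can be made globally optimal.** With forgetting and repair, one label and $n\ge(2+\varepsilon)m\log n$ samples suffice to find and certify the global optimum of (1) in polynomial time (Theorem 3).
3. **The sample size is optimal.** For $n\le(2-\varepsilon)m\log n$ and a random mean vector, no algorithm recovers all labels (Theorem 4).

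For example, let $d=n^2$, $\|\mu\|^2=n^{3/4}$ and $l=n^{1/3}$. On the same data and objective, batch CCCP makes about $n/2$ errors, insert-only path following makes $O(\sqrt n\log^2n)$, and our algorithm makes none.

The threshold $2m\log n$ is due to Ndaoud [17] for clustering, where spectral methods attain it [1, 17]. What is new here is the analysis of incremental S³VM, and the fact that the global optimum of (1) attains this threshold and can be reached by path following.

**Organization.** Section 2 gives the formulation and the data model. Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 relates them to published experiments, and Section 6 concludes. All proofs are in the Appendix.

## 2 DC FORMULATION AND DATA MODEL

We first describe (1) in terms of labelings, then derive a certificate of global optimality, and finally specify the data.

### 2.1 Labelings and CCCP

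A *labeling* is a vector $\sigma\in\{\pm1\}^n$ with $\sigma_i=y_i$ for $i\le l$. Put $C_i=C$ for $i\le l$ and $C_i=C^*$ otherwise. Then $F=\min_\sigma F_\sigma$, where

$$F_\sigma(w)=\frac12\|w\|^2+\sum_iC_i\big(1-\sigma_i\langle w,x_i\rangle\big)_+$$

is an ordinary SVM objective. Let $V(\sigma)=\min_wF_\sigma(w)$.

The difference of convex (DC) decomposition in [8, 11] amounts to writing $(1-|f|)_+=\max(1,|f|)-|f|$. *Batch CCCP* starts from the SVM of the labeled samples. It sets each unlabeled $\sigma_i$ to the sign of the current output, replaces $-|f|$ by $-\sigma_if$, solves the resulting convex problem, and repeats.

This convex surrogate dominates the hinge loss and equals it when $\sigma_if\ge-1$. Therefore CCCP stops at the minimizer of $F_\sigma$ if that minimizer has $\sigma_i\langle w,x_i\rangle>0$ for all $i>l$.

### 2.2 KKT Conditions and a Certificate

Let $G_{ij}=\langle x_i,x_j\rangle$. The minimizer of $F_\sigma$ is $w=\sum_i\beta_ix_i$, where $\beta$ solves

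$$V(\sigma)=\max\Big\{\sigma^{\mathsf T}\beta-\tfrac12\beta^{\mathsf T}G\beta:\ 0\le\sigma_i\beta_i\le C_i\Big\}.\tag{2}$$

The multipliers are $\alpha_i=\sigma_i\beta_i$. If $\beta=G^{-1}\sigma$ is feasible in (2), it satisfies the KKT conditions. The SVM is then the minimum-norm *interpolant* of $\sigma$.

**Lemma 1.** *Suppose $G\beta=\sigma$ and $0<\alpha_i\le C_i$ for all $i$. If $Q=\operatorname{diag}(1/\alpha_i)-G$ is positive semidefinite, then $\sum_i\beta_ix_i$ is a global minimizer of (1). It is the only one if $Q$ has rank $n-1$ and $l\ge1$.*

Certificates of this form are familiar from semidefinite relaxations [2].

### 2.3 High-Dimensional Gaussian Mixtures

Let $x_i=y_i\mu+z_i$, where the $y_i$ are uniform signs, the $z_i$ are $N(0,I_d)$, and all are independent. Write

$$\Delta=\|\mu\|^2,\qquad m=d/\Delta^2 .$$

All parameters may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Logarithms are natural.

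**Assumption 1.** *$\Delta/\log n\to\infty$, $\ n\Delta/d\to0$, $\ m\to\infty$, $\ m\le n$, and $1\le l=o(n)$.*

**Remark 1.** Near the recovery threshold, where $n/(m\log n)$ tends to a positive constant, the conditions on $\Delta$ and $m$ reduce to $d/(n\log n)\to\infty$.

**Remark 2.** Some constraint on the intercept is needed in this regime. With a free intercept, assigning all unlabeled samples to one class costs $O(l/d)$, while the true labeling has cost of order $n/d$.

## 3 INCREMENTAL LEARNING WITH FORGETTING

We first explain why sequential insertion learns, then give the algorithm and compare it with earlier methods.

### 3.1 Principle of the Algorithm

The basic operation is the path-following update of [11], specialized to (1).

**Definition 1 (Insertion).** *To insert an unlabeled sample $x$, give it the pseudo-label $\operatorname{sign}\langle w,x\rangle$. Raise its multiplier from zero while maintaining the KKT conditions of the other samples, and relabel any unlabeled sample whose output changes sign. Stop when all KKT conditions hold.*

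*Insert-only learning* starts from the SVM of the labeled samples and inserts $x_{l+1},\dots,x_n$ in order. To *delete* samples means to pass to the SVM of the remaining ones, with their current labels.

The reason insertion learns is easiest to see informally. A sample that is already in the training set holds its own output in place, because $G_{ii}$ is much larger than the other entries of its row. A new sample has no such influence at the moment it is labeled, so its label carries some information about $y_i$.

Suppose the working set has $s$ samples, and correct labels outnumber wrong ones by $A$. While $A$ is small, an insertion increases it on average by about

$$\frac{aA}{\sqrt{ms}},\qquad a=\sqrt{2/\pi}.\tag{3}$$

These gains compound to a factor $\exp(2a\sqrt{s/m})$. The growth slows as $s$ increases, because old and nearly random labels keep adding noise. Holding $s$ at order $m$ makes the growth exponential in the number of insertions.

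### 3.2 The Algorithm

**Algorithm 1** (S³VM with forgetting and repair)

**Input:** the samples, $C$, $C^*$ and a block size $W$.

1. **Forget.** Put $k=\lceil0.565\log W\rceil$ and divide the first $kW$ unlabeled samples into consecutive blocks of size $W$. Start from the SVM of the first of these samples, with label $+1$, and insert the others in order. After completing each block other than the first, delete the preceding block.
2. **Grow.** Insert the remaining unlabeled samples without deleting any.
3. **Orient.** If $y_1\langle w,x_1\rangle<0$, negate $w$, its coefficients and all pseudo-labels.
4. **Repair.** Write $w=\sum_j\beta_jx_j$, with $\beta_j=0$ outside the working set. For every unlabeled $i$, set
$$\sigma_i\leftarrow\operatorname{sign}\big(\langle w,x_i\rangle-\beta_iG_{ii}\big),\tag{4}$$
and then replace $w$ by the minimizer of $F_\sigma$ on all $n$ samples. Repeat until $\sigma$ is unchanged, for at most $\lceil\log n\rceil$ rounds.

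**Output:** $w$ and $\sigma$.

In our regime the insertion paths are as simple as possible.

**Lemma 2.** *Let Assumption 1 hold and let $C,C^*\ge2/d$. W.h.p., after every insertion or deletion in insert-only learning and in Steps 1–2 of Algorithm 1, $w$ is the interpolant of the working set and all its multipliers equal $(1+o(1))/d$. Each insertion path has one linear piece and changes no earlier pseudo-label.*

### 3.3 Differences from Existing Algorithms

Training on one's own predictions goes back at least to Scudder [21]. Recent analyses on mixtures treat averaging estimators [19] and gradient methods started from a reasonably accurate classifier [9]. Escape from an uninformative start is well studied for online gradient descent [3]. Here each step solves a constrained SVM exactly, and its multipliers depend on the whole history.

The equality of SVMs and interpolants in high dimension is known for supervised data [13, 23]. Lemma 2 establishes it for labels that the algorithm generates adaptively. Lederman et al. [16] exhibit a failure of Lloyd's $k$-means algorithm in high dimension that is analogous to Theorem 1, and show that Hartigan's algorithm avoids it.

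Rule (4) is Ndaoud's diagonal-deleted iteration [17], weighted by the SVM multipliers. Its argument is also the leave-one-out quantity of Jaakkola and Haussler [14]. In [17] the iteration is initialized spectrally. In Algorithm 1 the initialization comes entirely from insertions and deletions.

## 4 ANALYSIS AND DISCUSSION

We treat batch training, insert-only learning and Algorithm 1 in turn, and then discuss running time. Throughout, $\Phi$ is the standard normal distribution function.

### 4.1 Local Minima and Batch Training

**Theorem 1.** *Under Assumption 1, the following hold w.h.p.*

1. *If $C,C^*\ge2\sqrt n/d$, every one of the $2^u$ labelings is the sign pattern of a strict local minimum of (1).*
2. *For any $C,C^*>0$, batch CCCP terminates without changing a pseudo-label. If $l=o(m)$, its error rate on the unlabeled samples is $1/2+o(1)$.*

**Remark 3.** Part 2 holds simultaneously for any $n$ prescribed values of $C^*$. Thus annealing $C^*$ through such a list does not change the labels either.

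### 4.2 The Threshold of Insert-Only Learning

**Theorem 2.** *Let Assumption 1 hold, let $C,C^*\ge2/d$, and let $l\le m^{1-c}$ for a fixed $c>0$. Fix $\varepsilon\in(0,1)$ and put*

$$t^*=\frac\pi8\,m\log^2\frac{m}{l+\sqrt m}.$$

*The labels $\sigma_i$ produced by insert-only learning have these properties.*

1. *Among the unlabeled samples with index at most $\min\{n,(1-\varepsilon)t^*\}$, the fraction of errors tends to $1/2$ in probability.*
2. *If $n>(1+\varepsilon)t^*$, there is a random sign $\varsigma$ such that w.h.p. $\sigma_i=\varsigma y_i$ for every $i>(1+\varepsilon)t^*$. Moreover,*
$$\Pr(\varsigma=+1)=\Phi\Big(\frac{4l}{\sqrt{\pi m}}\Big)+o(1).$$

**Remark 4.** For $\sqrt m\ll l\le m^{1-c}$ and $n\gg t^*$, the unlabeled error tends to zero for insert-only learning and to $1/2$ for batch CCCP. For $l\ll\sqrt m$, insert-only learning still finds the clusters, but swaps their names with probability tending to $1/2$.

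### 4.3 Global Optimality of Algorithm 1

**Theorem 3.** *Let Assumption 1 hold, let $C,C^*\ge2/d$, and suppose $n\ge(2+\varepsilon)m\log n$ for a fixed $\varepsilon>0$. Choose*

$$3.5\,m\le W\le\min\{8m,\ 1.75\,n/\log n\}.$$

*W.h.p., Algorithm 1 stops after $O(\log n/\log\log n)$ repair rounds with $\sigma=y$. Its output is the unique global minimizer of (1), and Lemma 1 certifies this.*

**Remark 5.** The value of $m$ need not be known. One of the $O(\log n)$ sizes $\lfloor2^{-j}\cdot1.75n/\log n\rfloor$, $j\ge0$, is admissible. It suffices to try them all and keep the output with the smallest objective.

**Remark 6.** For $W=3.5m$, each block multiplies the excess of correct labels by

$$\exp\big(2a(\sqrt2-1)\sqrt{3.5}\big)-1=2.443\ldots$$

Raising the excess from order $\sqrt m$ to order $m$ therefore takes about $1.96\,m\log m$ samples. This constant is just below 2, so a single pass fits within the recovery threshold. When $n$ is of order $m\log n$ and $l\le m^{1-c}$, insert-only learning is still at chance by Theorem 2.

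The next result adapts the lower bound of [17] to the presence of labels.

**Theorem 4.** *Let $n,d,\Delta,l$ satisfy Assumption 1, with $n\le(2-\varepsilon)m\log n$ for a fixed $\varepsilon>0$. Draw $\mu\sim N(0,(\Delta/d)I_d)$, so that $\|\mu\|^2=(1+o(1))\Delta$ w.h.p. Then every algorithm recovers all the missing labels with probability tending to zero.*

### 4.4 Time Complexity

By Lemma 2, an insertion into a working set of size $s$ needs $s$ inner products and one update of a Cholesky factor. Its cost is $O(sd)$. Deleting a block needs one factorization of size $W$. Steps 1–3 therefore take $O(n^2d)$ arithmetic operations w.h.p., the same order as forming $G$ directly.

Under the hypotheses of Theorem 3, Step 4 solves $O(\log n/\log\log n)$ convex quadratic programs, each with condition number $1+o(1)$. Checking the certificate takes $O(n^3)$ operations.

## 5 RELATION TO PUBLISHED EXPERIMENTS

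We report no new experiments. Two features of the experiments in [11] bear on our results.

First, consider Text, their data set of highest dimension. With polynomial and Gaussian kernels, an unlabeled insertion takes about one iteration and changes almost no pseudo-labels [11, Table 3]. Lemma 2 proves this kind of behavior in our linear model. One might expect an algorithm that never revises a label to learn nothing, and Theorem 2 shows otherwise.

Second, their accuracy comparison adds 20 samples to an existing training set. The separation proved here builds up over order $m\log^2m$ insertions, so it is compatible with the similar accuracies they observe.

## 6 CONCLUSION

On high-dimensional Gaussian mixtures, the route by which S³VM is trained determines whether its pseudo-labels improve. Batch CCCP keeps its initial labels. Sequential insertion amplifies a weak signal, and forgetting speeds up the amplification enough that a short repair reaches the global optimum at the exact recovery threshold.

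Our proofs cover the linear kernel with zero intercept and isotropic Gaussian noise, in the regime of Assumption 1. Nonlinear kernels, other noise distributions and the case of $n$ comparable to $d$ remain open.

## APPENDIX

The letters $K$ and $c$ denote positive constants that may change from line to line. Let $\varphi=\Phi'$ and $\psi=2\Phi-1$. The function $\psi$ is odd and increasing, it is concave on $[0,\infty)$, and $\psi'(0)=a$. Assumption 1 gives $\Delta\le\sqrt d$, $n\log n=o(d)$ and $d^{-1/2}=o(m^{-1/2})$.

Besides Gaussian and chi-square tail bounds and Doob's inequality, we use three standard facts [12, 22].

- An $n\times d$ standard Gaussian matrix $Z$ with $n\le d$ satisfies $\|ZZ^{\mathsf T}-dI\|\le K\sqrt{nd}$ with probability at least $1-2e^{-n}$.
- A martingale with at most $n$ increments, each of conditional sub-exponential norm $O(b)$, stays within $Kb\sqrt{n\log n}$ of its start with probability $1-O(n^{-10})$.
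- For a martingale difference array, suppose the sum of conditional variances tends in probability to a constant $v$, and the sum of conditional fourth moments tends to zero. Then its sum tends in law to $N(0,v)$.

### A. The Certificate and the Geometry of the Sample

**Proof of Lemma 1.** The vector $\beta$ solves (2), so $V(\sigma)=\frac12\sum_i\alpha_i$. For another labeling $\sigma'$, the vector $\beta'_i=\alpha_i\sigma'_i$ is feasible in its dual. Hence

$$V(\sigma')\ge\sum_i\alpha_i-\tfrac12\beta'^{\mathsf T}G\beta'=V(\sigma)+\tfrac12\beta'^{\mathsf T}Q\beta'\ge V(\sigma).$$

Also $Q\beta=0$. If $Q$ has rank $n-1$, equality forces $\sigma'=\pm\sigma$, and a labeled sample excludes $-\sigma$. Strong convexity of $F_\sigma$ then gives uniqueness. ∎

For an index set $S$, let $X_S$ have rows $x_i^{\mathsf T}$, $i\in S$, and put $G_S=X_SX_S^{\mathsf T}$. Let $P_S$ project onto the orthogonal complement of these samples. Given signs $\sigma_S$, define

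$$w_S=X_S^{\mathsf T}G_S^{-1}\sigma_S,\qquad A_S=\frac d\Delta\langle w_S,\mu\rangle,\qquad v_{S,j}=X_S^{\mathsf T}G_S^{-1}e_j .$$

The quantity $A_S$ is the precise version of the excess $A$ in (3).

**Lemma 3.** *With probability $1-O(n^{-5})$:*

*(a) $\|G-dI-\Delta yy^{\mathsf T}\|\le K\sqrt{nd}$;*

*(b) $|\langle x_i,\mu\rangle-\Delta y_i|\le K\sqrt{\Delta\log n}=o(\Delta)$ for all $i$;*

*(c) $|\langle v_{S,j},\mu\rangle|\le K\Delta/d$ for every interval $S$ of indices and every $j\in S$.*

*Proof.* Let $Z$ have rows $z_i^{\mathsf T}$. Then

$$G=\Delta yy^{\mathsf T}+y(Z\mu)^{\mathsf T}+(Z\mu)y^{\mathsf T}+ZZ^{\mathsf T}.$$

The cross terms have norm $O(n\sqrt\Delta)=o(\sqrt{nd})$, which gives (a). Part (b) is a Gaussian tail bound.

By (a), all eigenvalues of every $G_S$ are $(1+o(1))d$. For (c), put $P=P_{S\setminus\{j\}}$. Then $v_{S,j}=Px_j/\|Px_j\|^2$ and $\|Px_j\|^2=1/(G_S^{-1})_{jj}=(1+o(1))d$. Since $P$ is independent of $x_j$, we have $|\langle Px_j,\mu\rangle|\le\Delta+K\sqrt{\Delta\log n}$ simultaneously for the at most $n^3$ pairs $(S,j)$. ∎

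On this event, uniformly over $S$ and $\sigma_S$,

$$\|w_S\|^2=(1+o(1))\frac{|S|}d,\qquad\|(I-P_S)\mu\|^2\le\frac{2|S|}m=o(\Delta),\qquad|A_S|\le2|S|.\tag{5}$$

The middle bound follows from $\|(I-P_S)\mu\|^2=(X_S\mu)^{\mathsf T}G_S^{-1}X_S\mu$, and the last from Cauchy–Schwarz. In particular, $\langle w_S,\mu\rangle=o(1)$. If $\sigma_S=y_S$, then (a) and (b) give $A_S=(1+o(1))|S|$.

### B. Proof of Theorem 1

**Part 1.** For any labeling, the hard-margin SVM has $\beta^{\mathsf T}G\beta=\sum_i\alpha_i$. Thus $(d/2)\|\alpha\|^2\le\sqrt n\|\alpha\|$, and every multiplier is at most $2\sqrt n/d$. This SVM therefore minimizes $F_\sigma$. It has $\sigma_i\langle w,x_i\rangle\ge1$ for all $i$, so $F=F_\sigma$ near it, and it is a strict local minimum of $F$.

**Part 2.** Let $w_0$ be the supervised SVM and $\sigma$ the labeling it induces. Let $w$ minimize $F_\sigma$. Fix $i>l$, and let $w^{-i}$ minimize the objective $J$ obtained by removing sample $i$ from $F_\sigma$. Let $P$ project orthogonally to all samples other than $x_i$.

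Suppose $\sigma_i\langle w,x_i\rangle\le0$. Then $\alpha_i=C^*$, and $w$ minimizes $J(\cdot)-C^*\sigma_i\langle\cdot,x_i\rangle$. Since $J$ is 1-strongly convex,

$$C^*\sigma_i\langle w-w^{-i},x_i\rangle\ge\|w-w^{-i}\|^2\ge\|P(w-w^{-i})\|^2=(C^*)^2\|Px_i\|^2\ge(C^*)^2d/2 .$$

Put $\zeta=w^{-i}-w_0$. The vector $w^{-i}$ minimizes the supervised objective minus a linear term. The gradient of that term is a combination of unlabeled samples with coefficients at most $C^*$ in absolute value. Strong convexity therefore gives $\|\zeta\|\le C^*\sqrt{2nd}$.

The vector $\zeta$ is independent of $x_i$ and lies in the span of the other samples. By (5) and a Gaussian tail bound, simultaneously for all $i$,

$$|\langle\zeta,x_i\rangle|\le\|\zeta\|\big(\sqrt{2n/m}+K\sqrt{\log n}\big)\le KC^*\big(n\Delta+\sqrt{nd\log n}\big)=o(C^*d).$$

As $\sigma_i\langle w_0,x_i\rangle\ge0$, we obtain $\sigma_i\langle w,x_i\rangle\ge(1/2-o(1))C^*d>0$, a contradiction. So CCCP stops at $w$. The failure probability is $O(n^{-5})$, which also proves Remark 3.

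Finally, $w_0\neq0$ lies in the span of the labeled samples. By (5), $\delta_0=\langle w_0,\mu\rangle/\|w_0\|$ satisfies $|\delta_0|\le\sqrt{2l/m}$. Given $w_0$, the variables $\sigma_iy_i$, $i>l$, are independent with mean $\psi(\delta_0)$. This mean tends to zero when $l=o(m)$. ∎

### C. One Insertion

We analyze an *ideal process* that always uses interpolants, and then show that the algorithm coincides with it.

Number the samples of the stream from 1. An initial segment of length at least one receives its true labels. After sample $t$, the working set is $\bar S=[s_t,t]$, where $s_t$ is deterministic and nondecreasing. Beyond the initial segment, the next label is $\operatorname{sign}\langle w_{\bar S},x_{t+1}\rangle$. Starting from the label $+1$, as Algorithm 1 does, changes this process only by a common sign.

In all conditional calculations we stop the process when the samples seen so far first violate a bound of Lemma 3. This happens with probability $O(n^{-5})$. Before that time, (5) holds with deterministic error terms.

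Consider a step with new sample $x=y\mu+z$ and label $\sigma$. Let $S\subseteq\bar S$ be an interval ending at $t$, possibly empty. Abbreviate

$$w=w_S,\quad\bar w=w_{\bar S},\quad P=P_S,\quad\delta=\langle\bar w,\mu\rangle/\|\bar w\|.$$

Both vectors interpolate the same labels on $S$, so $(I-P)\bar w=w$. Adding $x$ to $S$ gives the interpolant

$$w'=w+\frac{\sigma-\langle w,x\rangle}{\|Px\|^2}\,Px.\tag{6}$$

Given the past, $\mathbb E[\sigma y]=\psi(\delta)$ and $\mathbb E[\sigma z]=2\varphi(\delta)\bar w/\|\bar w\|$. Hence, for any vector $v$ determined by the past,

$$\mathbb E\big[(\sigma-\langle w,x\rangle)\langle v,x\rangle\big]=\big(\psi(\delta)-\langle w,\mu\rangle\big)\langle v,\mu\rangle+2\varphi(\delta)\frac{\langle v,\bar w\rangle}{\|\bar w\|}-\langle v,w\rangle.\tag{7}$$

For a sample that receives its true label, (7) holds with $\psi(\delta)$ replaced by 1 and $\varphi(\delta)$ by 0.

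The variable $\|Px\|^2$ is noncentral chi-square, with mean $D=d-|S|+\|P\mu\|^2=(1+o(1))d$. It follows that

$$\frac d{\|Px\|^2}-\frac dD\ \text{ is }O(d^{-1/2})\text{ in }L^8,\text{ and is }O\big(\sqrt{\log n/d}\big)\text{ with probability }1-O(n^{-10}).\tag{8}$$

**Proof of Lemma 2.** Fix $s\le j$. For $t\ge j$, let $B_t$ be $d$ times the coefficient of $x_j$ in $w_{[s,t]}$. We follow $B_t$ as long as $[s,t-1]$ is contained in the working set used to label $x_t$.

By (5), every new sample has $|\langle w,x\rangle|\le o(1)+K\sqrt{n\log n/d}=o(1)$ with probability $1-O(n^{-10})$. So (6) gives $B_j=\sigma_j+o(1)$. For later steps, with $S=[s,t]$ and $v=v_{S,j}$, it gives

$$B_{t+1}-B_t=-\frac d{\|Px\|^2}\,(\sigma-\langle w,x\rangle)\langle v,x\rangle .$$

Here $\|v\|^2\le2/d$, $|\langle v,\mu\rangle|\le K\Delta/d$, and $\langle v,\bar w\rangle=\langle v,w\rangle=B_t/d$.

By (8), replacing $d/\|Px\|^2$ by $d/D$ in all steps changes the sum by $O(n\log n/d)$. The modified increments have conditional sub-exponential norm $O(d^{-1/2})$. While $|B_t|\le2$, (7) and $|\bar S|\ge|S|$ bound their conditional means by

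$$K\Big(\frac\Delta d+\frac1{\sqrt{d\,|S|}}\Big).$$

Up to and including the first time that $|B_t|>2$, the total change is therefore at most $K\big(n\Delta/d+\sqrt{n\log n/d}\big)=o(1)$, except with probability $O(n^{-9})$. Thus this time never occurs. A union bound over $(s,j)$ shows that all multipliers are $(1+o(1))/d$.

These multipliers lie strictly between 0 and $\min(C,C^*)$. So each interpolant is the SVM of its working set, also after a deletion.

Now consider the segment from $w$ to $w'$ for an insertion. The old outputs remain at $\pm1$ and the old multipliers remain feasible. The new multiplier rises from zero, and the new output moves to $\sigma$ without changing sign. This segment is the path of Definition 1. By induction, the algorithm coincides with the ideal process. ∎

**Lemma 4.** *Let $A=A_S$ and $\bar A=A_{\bar S}$, and let $A'$ be the value of $A$ after adding an unlabeled sample to $S$. Given the past, $A'-A-\sigma y$ is $o(1)$ in $L^4$, and*

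$$\mathbb E[A'-A]=(1+o(1))\,\psi\Big(\frac{\bar A}{\sqrt{m|\bar S|}}\Big)+o\Big(\frac{|A|+|\bar A|}{\sqrt{m|\bar S|}}\Big)+o(m^{-1/2}).$$

*If $S=\bar S$, the middle term can be omitted.*

*Proof.* By (6),

$$A'-A=\frac d{\|Px\|^2}\,(\sigma-\langle w,x\rangle)\,\frac{\langle P\mu,x\rangle}\Delta .$$

By (5), the three factors differ from $1$, $\sigma$ and $y$ by $o(1)$ in every fixed $L^q$. This proves the first claim.

For the mean, use (8), and apply (7) with $v=P\mu$. Since $Pw=0$ and $P\bar w=\bar w-w$,

$$\mathbb E[A'-A]=\frac dD\Big[\frac{\|P\mu\|^2}\Delta\Big(\psi(\delta)-\frac{\Delta A}d\Big)+\frac{2\varphi(\delta)(\bar A-A)}{d\|\bar w\|}\Big]+O(d^{-1/2}).$$

By (5), $\|P\mu\|^2/\Delta\to1$ and $\delta=(1+o(1))\bar A/\sqrt{m|\bar S|}$. Both $\Delta/d$ and $1/(d\|\bar w\|)$ are $o\big(1/\sqrt{m|\bar S|}\big)$, which gives the stated formula.

If $S=\bar S$, then $\bar A-A=0$. Moreover, $\Delta A/d=\delta\|w\|$ is both $o(|\delta|)$ and $o(1)$, so it is $o(|\psi(\delta)|)$. ∎

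### D. Proof of Theorem 2

Write $A_t=A_{[1,t]}$, and let $\delta_t$ be the corresponding value of $\delta$. Put $h=l+\sqrt m$ and $\Lambda=\log(m/h)$. Then $\Lambda$ is of order $\log m$, and $2a\sqrt{t^*/m}=\Lambda$. We have $A_l=(1+o(1))l$, and Lemma 4 gives

$$A_{t+1}=A_t+b_t+e_t+\xi_{t+1},\qquad b_t=(1+o(1))\,\psi\big(A_t/\sqrt{mt}\big),\quad e_t=o(m^{-1/2}).\tag{9}$$

The $\xi_{t+1}$ are martingale differences with conditional variance $1-\psi(\delta_t)^2+o(1)$ and bounded conditional fourth moment.

For fixed $b>0$ and $t\le2t^*$, define

$$\Gamma_t(b)=\prod_{i=l}^{t-1}\Big(1+\frac b{\sqrt{mi}}\Big)=\exp\big(2b\sqrt{t/m}+o(1)\big).$$

**Before the threshold.** Let $b=(1+\varepsilon/4)a$. Since $|\psi(x)|\le a|x|$, (9) gives

$$\|A_{t+1}\|_{L^2}^2\le\Big(\big(1+b/\sqrt{mt}\big)\|A_t\|_{L^2}+m^{-1/2}\Big)^2+2 .$$

Dividing by $\Gamma_{t+1}(b)^2$ and using induction, we obtain

$$\frac{\|A_t\|_{L^2}}{\Gamma_t(b)}\le2l+\sum_i\frac{m^{-1/2}}{\Gamma_i(b)}+\Big(\sum_i\frac2{\Gamma_i(b)^2}\Big)^{1/2}\le Kh.\tag{10}$$

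Let $T=\min\{n,\lfloor(1-\varepsilon)t^*\rfloor\}$, so that $T\ge m$ for large $n$. For $t\le T$, (10) gives $\|A_t\|_{L^2}\le Kme^{-\varepsilon\Lambda/4}$. Therefore

$$\sum_{l\le t<T}\mathbb E|\psi(\delta_t)|\le K\sqrt{mT}\,e^{-\varepsilon\Lambda/4}=o(T).$$

The sum $\sum_t\big(\sigma_{t+1}y_{t+1}-\psi(\delta_t)\big)$ is a martingale of size $O_P(\sqrt T)$. Since $l=o(T)$, part 1 follows.

**Selection of the sign.** Now assume $n>(1+\varepsilon)t^*$. Fix a large $\tau$ and put $t_0=\lceil\tau m\rceil$. For $t\le t_0$, (10) gives $\|A_t\|_{L^2}=O(h)$, with a constant depending on $\tau$.

Since $|\psi(x)-ax|\le Kx^2$, replacing $b_t$ by $aA_t/\sqrt{mt}$ up to time $t_0$ causes a total expected error of $o(h)+O(h^2\log m/m)=o(h)$. Solving the linear recursion gives

$$\frac{A_{t_0}}{\Gamma_{t_0}(a)}=l+\sum_{t=l+1}^{t_0}\frac{\xi_t}{\Gamma_t(a)}+o_P(h).\tag{11}$$

Also $\sum_{t<t_0}\mathbb E\delta_t^2=o(m)$. By the martingale central limit theorem, the sum in (11), divided by $\sqrt m$, tends in law to $N(0,v_\tau)$, where

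$$v_\tau=\int_0^\tau e^{-4a\sqrt s}\,ds\ \longrightarrow\ \frac1{8a^2}=\frac\pi{16}\qquad(\tau\to\infty).$$

Consequently,

$$\Pr(A_{t_0}>0)=\Phi\big(l/\sqrt{v_\tau m}\big)+o(1),\qquad\Pr\big(|A_{t_0}|<he^{a\sqrt\tau}\big)\le Ke^{-a\sqrt\tau}+o(1),\tag{12}$$

where $K$ does not depend on $\tau$.

**Growth.** Suppose $A_{t_0}\ge he^{a\sqrt\tau}$; the negative case is symmetric. Put

$$N_t=\sum_{i=t_0}^{t-1}(e_i+\xi_{i+1}),\qquad Y_t=A_t-N_t,$$

so that $Y_{t+1}=Y_t+b_t$. Doob's inequality, applied up to each time $2^jt_0$, shows that $|N_t|\le t/\sqrt m$ for all $t\ge t_0$, except with probability $K/\tau$. We work on this event.

Choose $a'<a$ with $a'\sqrt{1+\varepsilon/2}>a$. There are $\eta,c_0>0$, independent of $\tau$, such that $Y_t\ge t/(\eta\sqrt m)$ implies $A_t\ge(1-\eta)Y_t$ and

$$Y_{t+1}-Y_t\ge\min\big\{a'Y_t/\sqrt{mt},\ c_0\big\}.\tag{13}$$

For large $\tau$, the condition on $Y_t$ holds at $t_0$. Whenever it holds, the right side of (13) is at least $1/(\eta\sqrt m)$, so it holds at the next step too. Thus (13) is valid for all $t\ge t_0$.

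Let $t_1=\lceil(1+\varepsilon/2)t^*\rceil$. If the first term in (13) were the smaller one at all times through $t_1$, then

$$Y_{t_1}\ge h\,\Gamma_{t_1}(a')/\Gamma_{t_0}(a')\ge me^{c\Lambda}\gg\sqrt{mt_1},$$

which is a contradiction. So $Y_t\ge c_0\sqrt{mt}/a'$ at some time $t\le t_1$. This inequality persists, because its right side increases by less than $c_0$ per step.

It follows that $Y_t\ge c_0(t-t_1)$ for $t\ge t_1$. Hence $\delta_t\ge c\sqrt{t/m}$ for $t+1>(1+\varepsilon)t^*$. Whenever this last bound holds, the next label is wrong with conditional probability at most $e^{-ct/m}$. These probabilities sum to at most $Kme^{-c\Lambda^2}=o(1)$.

Thus, except with probability $K/\tau+Ke^{-a\sqrt\tau}+o(1)$, every $i>(1+\varepsilon)t^*$ has $\sigma_i=\operatorname{sign}(A_{t_0})y_i$. Define $\varsigma=\sigma_ny_n$. Letting $n\to\infty$ and then $\tau\to\infty$ in (12) proves part 2. ∎

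### E. Proof of Theorem 3

The hypotheses of Theorem 3 are in force throughout this section. It suffices to consider subsequences along which $W/m\to\omega\in[3.5,8]$. Step 1 uses at most $0.99n$ samples for large $n$, so at least $0.009n$ unlabeled samples remain for Step 2.

**Lemma 5.** *W.h.p., the interpolant after Step 3 satisfies $\langle w,\mu\rangle\ge cn\Delta/d$.*

*Proof.* **One block.** Suppose the working set is a single block, whose value of $A_S$ is $M$. After $j$ further insertions, let $\bar A_j$ be the value for the whole working set, and let $A_j$ be the value for the $j$ new samples alone. Then $\bar A_0=M$ and $A_0=0$. The next deletion leaves the value $M'=A_W$.

Let $N$ be the largest absolute value attained by the martingale parts of $\bar A_j$ and $A_j$. By Doob's inequality, $\mathbb EN^2\le Km$ given the past.

Define $g(x)=X(2\omega)-x$, where $X$ solves

$$X'(s)=\psi\big(X(s)/\sqrt s\big),\qquad X(\omega)=x .$$

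Take $x=M/m$. By Lemma 4, $\bar A_j/m$ follows the Euler scheme of this equation with step $1/m$, up to a relative error $o(1)$ in the drift and the stated additive terms. Since $\psi$ is Lipschitz and vanishes at zero, Gronwall's inequality gives

$$\max_j|\bar A_j|\le K(|M|+N+\sqrt m),\qquad|\bar A_W-mX(2\omega)|\le o(|M|)+K(N+\sqrt m).$$

Again by Lemma 4, the accumulated drifts of $A_j$ and $\bar A_j$ differ by $o(\max_j|A_j|+\max_j|\bar A_j|+\sqrt m)$. Absorbing the first of these terms shows that $\max_j|A_j|\le K(|M|+N+\sqrt m)$ as well. Therefore

$$\big|M'-m\,g(M/m)\big|\le o(|M|)+K(N+\sqrt m).\tag{14}$$

The function $g(x)=\int_\omega^{2\omega}\psi(X(s)/\sqrt s)\,ds$ is odd and increasing, and

$$g'(0)=\exp\big(2a(\sqrt2-1)\sqrt\omega\big)-1>2.44 .$$

So there is $x_0>0$ with $g(x)\ge2.44\min(x,x_0)$ for $x\ge0$. Put $\widetilde M=\min(|M|,x_0m)$. Since $|M|\le2W$, we have $|M|\le K\widetilde M$. By (14) and Chebyshev's inequality,

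$$\Pr\big(|M'|<2.43\,\widetilde M\ \big|\ \text{past}\big)\le Km/\widetilde M^2.\tag{15}$$

**Leaving the noise level.** Fix a large $L$ and suppose $|M|\le L\sqrt m$. The linearization used for (11) gives

$$\bar A_W=(1+g'(0))M+\sum_{j=1}^Wc_j\bar\xi_j+o_P(\sqrt m).$$

Here the $\bar\xi_j$ are the martingale increments of $\bar A_j$, and the $c_j\in[1,K]$ are deterministic.

The increments of $A_j$ and $\bar A_j$ both equal $\sigma y+o(1)$ in $L^4$. Their martingale parts therefore differ by $o_P(\sqrt m)$, and $M'=\bar A_W-M+o_P(\sqrt m)$.

By the martingale central limit theorem, along any sequence of such pasts, $(M'-g'(0)M)/\sqrt m$ tends to a centered normal law with variance at least $\omega$. Hence $|M'|>L\sqrt m$ has conditional probability at least some $p_L>0$ for all large $n$. W.h.p., one of the first $\lceil\log\log m\rceil$ blocks has $|M|>L\sqrt m$.

**Amplification.** Apply (15) to each later block. The total failure probability is at most $K/L^2+Kk/m$. Since $0.565\log2.43>0.501$, the remaining blocks provide a factor much larger than $\sqrt m$. Letting $n\to\infty$ and then $L\to\infty$ shows that $|M|\ge x_0m$ w.h.p. at the end of Step 1.

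**Steps 2 and 3.** Suppose $M>0$; the other case is symmetric. Index the process by the size $s\ge W$ of the working set, so that (9) holds with $s$ in place of $t$. Choose $0<c_1\le x_0/8$ with $\psi(1.8c_1)>1.1c_1$. This is possible because $1.8a>1.1$.

By Doob's inequality on dyadic ranges, the accumulated terms $e+\xi$ stay within $0.01c_1s$ for all $s\ge W$ w.h.p. Let $Y_s$ be $A_s$ minus these terms. Initially $Y_W\ge c_1W$. If $Y_s\ge c_1s$, then

$$A_s/\sqrt{ms}\ge0.99\sqrt{3.5}\,c_1>1.8c_1,$$

so $Y_{s+1}\ge Y_s+c_1$. By induction, Step 2 ends with $|A|\ge cn$ and $|\delta|\ge c\sqrt{n/m}\to\infty$.

The labeled sample $(x_1,y_1)$ has not been used so far. Hence $y_1\langle w,x_1\rangle$ has the sign of $\delta$ with probability $\Phi(|\delta|)\to1$, and Step 3 makes $A$ positive. ∎

Let $H=G-\operatorname{diag}(G)$, so that (4) reads $\sigma_i=\operatorname{sign}(H\beta)_i$. By Lemma 3(a) and $\Delta\le\sqrt d$,

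$$H=\Delta yy^{\mathsf T}+R,\qquad\|R\|\le K\sqrt{nd}.\tag{16}$$

**Lemma 6.** *Let $\beta^*=G^{-1}y$ and $\alpha_i^*=y_i\beta_i^*$. W.h.p., for all $i$,*

$$\alpha^*_i=(1+o(1))/d,\qquad y_i(H\beta^*)_i\ge cn\Delta/d,$$

*and $Q=\operatorname{diag}(1/\alpha_i^*)-G$ is positive semidefinite of rank $n-1$.*

*Proof.* Let $S$ consist of all indices except $i$, with their true labels, and put $q_i=y_i\langle w_S,x_i\rangle$. Then $q_i=\langle w_S,\mu\rangle+\|w_S\|\gamma_i$, where $\gamma_i$ is standard normal. A union bound gives $\max_i|\gamma_i|\le\sqrt{2\log n}$ w.h.p. By (5) and the sentences following it,

$$q_i=\frac{n\Delta}d\Big(1+\gamma_i\sqrt{m/n}+o(1)\Big).$$

Since $2m\log n/n\le2/(2+\varepsilon)$, every $q_i$ lies between $cn\Delta/d$ and $Kn\Delta/d$.

By (6), $\alpha_i^*=(1-q_i)/\|P_Sx_i\|^2=(1+o(1))/d$. By (5) and a chi-square tail bound, $G_{ii}-\|P_Sx_i\|^2=\|(I-P_S)x_i\|^2=O(n)$. Since $\Delta\to\infty$,

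$$y_i(H\beta^*)_i=1-\alpha_i^*G_{ii}=q_i-O(n/d)\ge cn\Delta/d .$$

Consequently $1/\alpha_i^*-G_{ii}\ge cn\Delta$. For $v\perp y$, (16) now gives

$$v^{\mathsf T}Qv\ge\big(cn\Delta-K\sqrt{nd}\big)\|v\|^2 .$$

The coefficient is positive, because $n\Delta/\sqrt{nd}=\sqrt{n/m}\to\infty$. Thus $Q$ has at least $n-1$ positive eigenvalues. Since $Q\beta^*=0$, the remaining eigenvalue is zero. ∎

By Lemma 1, the interpolant of $y$ is the unique global minimizer. It remains to show that Step 4 reaches it. The rest of the argument is deterministic on the events above.

**The first repair round.** The coefficients after Step 3 satisfy $\|\beta\|\le2\sqrt n/d$. By Lemma 3(b), $\langle w,\mu\rangle=\Delta\,y^{\mathsf T}\beta+o(n\Delta/d)$. Lemma 5 then gives $y^{\mathsf T}\beta\ge cn/d$.

By (16), rule (4) can mislabel $i$ only if $|(R\beta)_i|\ge cn\Delta/d$. The number of errors is therefore at most

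$$\frac{\|R\|^2\|\beta\|^2}{(cn\Delta/d)^2}\le Km=o(n).$$

**Later rounds.** Suppose $\sigma$ has $r\le Km$ errors, and let $\beta$ solve (2). Put $E=G/d-I$, so that $\|E\|=o(1)$. The KKT conditions say that $\beta$ is the coordinatewise projection of $\sigma/d-E\beta$ onto the box in (2). Also $\beta^*=y/d-E\beta^*$.

If $\sigma_i=y_i$, then $\beta_i^*$ lies in the $i$-th interval of the box, so $|\beta_i-\beta_i^*|\le|(E(\beta-\beta^*))_i|$. Otherwise the same bound holds with $6/d$ added, because the interval contains zero and $|\beta_i^*|\le2/d$. Hence

$$\|\beta-\beta^*\|\le7\sqrt r/d .$$

Now decompose

$$H\beta=H\beta^*+\Delta\,y\,y^{\mathsf T}(\beta-\beta^*)+R(\beta-\beta^*).$$

The entries of the middle term are $O(\Delta\sqrt{nr}/d)=o(n\Delta/d)$. By Lemma 6, an error at $i$ in the next round requires $|(R(\beta-\beta^*))_i|\ge cn\Delta/d$. The number of such errors is at most

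$$K\,\frac{nd\cdot r/d^2}{(n\Delta/d)^2}=\frac{Km}n\,r\le\frac{Kr}{\log n}.$$

The error count therefore decreases strictly while it is positive, and it reaches zero in $O(\log n/\log\log n)$ rounds. The following round changes nothing, and the algorithm returns the interpolant of $y$. ∎

### F. Proof of Theorem 4

Given $y$, the columns of the data matrix are independent with law $N(0,I+(\Delta/d)yy^{\mathsf T})$. The likelihood of a labeling $\sigma$ is thus a strictly increasing function of $\sigma^{\mathsf T}G\sigma$. The probability of exact recovery is maximized by maximizing this form over labelings that agree with the given labels.

Flipping coordinate $i$ of $y$ changes the form by $-4y_i(Hy)_i$, where $H=G-\operatorname{diag}(G)$. It suffices to show that w.h.p. some unlabeled $i$ has $y_i(Hy)_i<0$.

Condition on $\mu$, with $\|\mu\|^2=(1+o(1))\Delta$. The vectors $\tilde x_i=y_ix_i$ are independent $N(\mu,I_d)$. Their sum $T$ is independent of the residuals $\tilde x_i-T/n$. Therefore, jointly in $i$, we can write

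$$y_i(Hy)_i=\frac{\|T\|^2}n+\|T\|(\gamma_i-\bar\gamma)-\|\tilde x_i\|^2,$$

where the $\gamma_i$ are independent standard normal variables with average $\bar\gamma$. Chi-square bounds give

$$\frac{\|T\|^2}n=d+n\|\mu\|^2+O_P(\sqrt d),\qquad\max_i\big|\|\tilde x_i\|^2-d\big|=O_P\big(\sqrt{d\log n}\big).$$

There are $(1-o(1))n$ unlabeled samples, so $\min_{i>l}\gamma_i=-(1+o_P(1))\sqrt{2\log n}$. Hence

$$\min_{i>l}\frac{y_i(Hy)_i}{\sqrt{nd}}=\sqrt{n/m}-\sqrt{2\log n}+o_P\big(\sqrt{\log n}\big).$$

This is negative w.h.p. when $n\le(2-\varepsilon)m\log n$. ∎
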